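# Non-Asymptotic Convergence Bounds and the Worst-Case Rate of the Multipass Incremental SVD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multipass incremental SVD of Baker, Gallivan and Van Dooren approximates the $k$ dominant singular triplets of a matrix by repeated low-rank updates. Their convergence rate is asymptotic, and it requires a smallness condition that tightens in proportion to the number of blocks. This paper removes both restrictions. Working in exact arithmetic, we assume only that the $k$-th computed singular value $\hat\sigma_k$ exceeds $\sigma_{k+1}$. A pass with $p$ block updates then multiplies the error in the sum of the $k$ squared singular values by at most $c^2/(1+c^2)$, where
$$c=32\,\omega\log\Big(1+\sqrt{p/(1+\omega)}\Big),\qquad \omega=\frac{\sigma_{k+1}^2-\sigma_n^2}{\hat\sigma_k^2-\sigma_{k+1}^2}.$$
The bound involves neither the dimensions, the rank nor $\sigma_1$, and the search directions may change arbitrarily between passes. For $p\ge2$, examples show that $1+c^2$ is optimal up to an absolute constant. We also find the leading constant of the worst-case ultimate rate as $p\to\infty$, and we bound the length of the initial phase in which $\hat\sigma_k$ is only slightly above $\sigma_{k+1}$.

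*Keywords:* singular value decomposition, incremental SVD, Rayleigh–Ritz procedure, triangular truncation, convergence analysis

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$. Principal component analysis and the proper orthogonal decomposition use only the $k<n$ largest of these, with the associated *dominant singular subspaces*. When $A$ is large, these can be approximated by a *low-rank incremental SVD* [2, 3, 4, 5]. Such a method appends a block of columns to a rank-$k$ factorization, truncates the result to rank $k$, and moves to the next block.

Truncation loses information, so one pass is in general not exact. Baker, Gallivan and Van Dooren [1] proposed restarting the method from its own output, which gives the *Multipass IncSVD*. Their main convergence result [1, Theorem 3] concerns a pass over $f$ blocks and the constant
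$$c_0=\frac{\gamma\sigma_-^2}{\sigma_+^2-\sigma_-^2}.$$
Here $\sigma_+$ is the smallest retained singular value, $\sigma_-\le\sigma_{k+1}$ is the largest discarded one, and $\gamma\le1$ is an *a posteriori* measure of coupling between blocks. If $c_0f\le1$ and the iterate is close enough to the solution for second-order terms to be neglected, each pass multiplies the off-diagonal blocks of the factorization by at most $c_0f$ in norm.

This result leaves open what happens when $c_0f>1$, how close the iterate must be, and whether the factor $f$ is real. Its authors expected that the factor could be dropped in practice [1, Remark 2].

This paper treats all three questions. Let $p=f-1$ be the number of updates in a pass, and define
$$\nu=\frac p{1+\omega},\qquad \tau(p,\omega)=\omega\log(1+\sqrt\nu),\qquad \omega_*=\frac{\sigma_{k+1}^2-\sigma_n^2}{\sigma_k^2-\sigma_{k+1}^2}.\tag{1}$$
All of our bounds assume that the $k$-th computed singular value exceeds $\sigma_{k+1}$. Under this assumption, Theorem 1 gives an explicit contraction factor below one for every pass, with no terms neglected. Theorem 2 divides a run into two phases. The length of the first is at most logarithmic in the reciprocal of the initial excess, and the second needs $O(1+\tau(p,\omega_*)^2)$ passes per digit.

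Theorem 3 shows that, for $p\ge2$, the worst ultimate rate $\rho$ among matrices with $\omega_*\le\omega$ has $(1-\rho^2)^{-1}$ within absolute constants of $1+\tau(p,\omega)^2$. For fixed $\omega>0$ it also gives
$$1-\rho\sim\frac{2\pi^2}{\omega^2\log^2p}\qquad(p\to\infty).$$
The number of blocks therefore does affect the ultimate rate, but only logarithmically. By contrast, Theorem 4 gives rank-one examples, for $p\ge3$ and $\omega_*\ge8$, in which the length of the first phase is proportional to $p$.

## 2. The Multipass Incremental SVD

Section 2.1 recalls the algorithm, Section 2.2 introduces the error measure, and Section 2.3 discusses earlier analyses. We assume exact arithmetic, a fixed rank $k$, and $\sigma_k>\sigma_{k+1}$. Logarithms are natural unless marked otherwise.

### 2.1. One Pass of the Method

Each update is a Rayleigh–Ritz step for $A^TA$ [1, Section 3]. Algorithm 1 states a pass in this form. The way in which $AV_j$ is factored and stored does not affect the subspaces.

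**Algorithm 1** One pass of the Multipass IncSVD.

*Input:* an $n\times k$ matrix $V_0$ with orthonormal columns.

1. Choose an orthogonal matrix $D=[\,V_0\ \ D_1\ \cdots\ D_p\,]$ and form $AV_0$.
2. For $j=1,\dots,p$, compute the $k$ dominant right singular vectors $W_j$ of $[\,AV_{j-1}\ \ AD_j\,]$, and set $V_j=[\,V_{j-1}\ \ D_j\,]W_j$ and $AV_j=[\,AV_{j-1}\ \ AD_j\,]W_j$.

*Output:* $V_p$ and $AV_p$.

A *run* is a sequence $V^{(0)},V^{(1)},\dots$ in which each term is the output of a pass started from the previous one. In our upper bounds the blocks $D_j$ and their widths are arbitrary and may change between passes. The bounds thus cover both the plain and the gradient-accelerated methods of [1].

Our lower bounds use the *Householder completion* of [1, Section 4.1], in which $D$ is the product of the $k$ reflectors in a QR factorization of $V_0$. We take the usual signs, which avoid cancellation. The first $k$ columns of $D$ then agree with those of $V_0$ up to sign.

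### 2.2. Measuring the Error

For $V\in\mathbb R^{n\times k}$ with orthonormal columns, define the *error* and the *margin* by
$$\mathcal E(V)=\sum_{i=1}^k\big(\sigma_i^2-\sigma_i(AV)^2\big),\qquad g(V)=\sigma_k(AV)^2-\sigma_{k+1}^2 .$$
Put $g_*=\sigma_k^2-\sigma_{k+1}^2$ and $b_*=\sigma_{k+1}^2-\sigma_n^2$, so that $\omega_*=b_*/g_*$. Interlacing gives $\sigma_i(AV_{j-1})\le\sigma_i(AV_j)\le\sigma_i$. Hence the error never increases, the margin never decreases, and $0\le g_*-g(V)\le\mathcal E(V)$.

Let $V_*$ contain the $k$ dominant right singular vectors of $A$. Split the shifted Gram matrix into its positive and negative parts:
$$H\doteq A^TA-\sigma_{k+1}^2I=GG^T-N,\qquad G=V_*\operatorname{diag}(\sigma_i^2-\sigma_{k+1}^2)_{i\le k}^{1/2}.$$
Then $0\preceq N\preceq b_*I$ and $NG=0$. Since $\mathcal E(V)=\|G\|_F^2-\operatorname{trace}(V^THV)$, we have
$$\mathcal E(V)=\|(I-VV^T)G\|_F^2+\|N^{1/2}V\|_F^2.\tag{2}$$

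This quantity controls the other usual error measures. Equation (2) and the Cauchy–Schwarz inequality give
$$\|(I-VV^T)V_*\|_F^2\le\frac{\mathcal E(V)}{g_*},\qquad \|(I-VV^T)A^TAV\|_F^2\le(\sigma_1^2-\sigma_n^2)\,\mathcal E(V).$$
If $AV=QB$ with $Q^TQ=I$ and $B$ invertible, the off-diagonal block row studied in [1] is $Q^TAV_\perp=B^{-T}V^TA^TAV_\perp$. Its norm is therefore $O(\sqrt{\mathcal E})$, and the rate in [1] should be compared with a rate for $\sqrt{\mathcal E}$.

Our hypothesis is $g(V_0)>0$. Every run that converges to the dominant subspace satisfies it eventually. It cannot be relaxed to $g(V_0)\ge0$. For example, take $k=1$, single-column updates, and
$$A^TA=\begin{bmatrix}4&0&0\\0&3&3\\0&3&3\end{bmatrix},\qquad D=I.$$
The first coordinate vector has margin zero and is left fixed by the pass, although $\sigma_1^2=6$.

### 2.3. Previous Analyses

In [5], Chahlaoui, Gallivan and Van Dooren bound the error of a single pass in terms of the discarded data. The multipass analysis of [1] was described in Section 1.

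In [6], Ruhe relates the asymptotic behavior of coordinate relaxation for one eigenvector to SOR for a shifted linear system. Chan and Sharapov [7] study subspace correction methods for elliptic eigenvalue problems. The linearization in our Lemma 8 follows the same principle as [6], and we use it only for lower bounds.

For linear systems, Oswald [8] uses triangular truncation to bound the Gauss–Seidel rate with a logarithmic dependence on the dimension, and shows that a logarithm is necessary. For a system of order $p$ and condition number $\kappa$, the bounds of Sun and Ye [9] give $O(\kappa^2\log^2p)$ sweeps per digit. For equal diagonal entries they also give $O(p\kappa)$, with a matching example. Yu and Diakonikolas [10] give one-cycle bounds of the form $c^2/(1+c^2)$ for the Kaczmarz method. Our function $\tau^2$ passes from the order $p\omega$ for $p\le\omega$ to the order $\omega^2\log^2p$ for very large $p$. These linear results apply to the Multipass IncSVD only after linearization at the solution.

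Non-asymptotic bounds are known for other eigensolvers. Examples are preconditioned inverse iteration [11], Riemannian steepest descent [12] and, in expectation, a stochastic Rayleigh–Ritz ascent [13]. Requiring a Ritz value to have passed the neighboring eigenvalue is familiar from [11]. We are not aware of an earlier non-asymptotic contraction bound for Algorithm 1.

## 3. Relationship to an Indefinite Inner Product

This section derives exact identities for one pass. The condition $g(V)>0$ says that $V$ spans a maximal positive subspace for the form $x^THx$. Such a subspace is classically described by a contraction, its *angular operator* [14]. We follow this contraction through the pass. Its norm is at most one however large $\sigma_1$ is, which keeps $\sigma_1$ out of the bounds.

Throughout Sections 3 and 4.1, fix a pass with $g\doteq g(V_0)>0$. Fix also $\omega>0$ with $\omega\ge b_*/g$, and put $b=\omega g$. Then $0\preceq N\preceq bI$.

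Let $Z_j$ be an orthonormal basis of the orthogonal complement of $\operatorname{span}V_j$ in $\operatorname{span}[\,V_{j-1}\ \ D_j\,]$. This is the subspace discarded at step $j$. By induction, $[\,V_j\ \ Z_1\cdots Z_j\,]$ is an orthonormal basis of $\operatorname{span}[\,V_0\ \ D_1\cdots D_j\,]$. In particular, $Z=[\,Z_1\cdots Z_p\,]$ satisfies $ZZ^T=I-V_pV_p^T$.

The Rayleigh–Ritz conditions and interlacing give
$$Z_j^THV_j=0,\qquad \Theta_j\doteq V_j^THV_j\succeq gI,\qquad 0\preceq M_j\doteq-Z_j^THZ_j\preceq bI.\tag{3}$$
Here $M_j\succeq0$ because the $(k+1)$-st eigenvalue of $H$ is zero.

Write $V_{j-1}=V_jC_j+Z_jS_j$, where $C_j^TC_j+S_j^TS_j=I$. Then
$$\Theta_{j-1}=C_j^T\Theta_jC_j-S_j^TM_jS_j,\tag{4}$$
and repeated substitution gives
$$Z_i^TV_j=\begin{cases}0,&i\le j,\\ S_iC_{i-1}\cdots C_{j+1},&i>j,\end{cases}\tag{5}$$
where an empty product is the identity. Finally, define
$$F_j=G^TV_j,\qquad L_j=N^{1/2}Z_j,\qquad E_j=Z_j^TG,\qquad L=N^{1/2}Z,\qquad E=Z^TG.$$
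Note that $\|L\|_2\le\sqrt b$.

**Lemma 1.** *For $0\le j\le p$, the matrix $F_j$ is invertible and $\|F_j^{-1}\|_2\le g^{-1/2}$. The matrices $\Phi_j\doteq N^{1/2}V_jF_j^{-1}$ satisfy $\|\Phi_j\|_2\le1$ and*
$$\Phi_j-\Phi_p=(L-\Phi_pE^T)\,Z^TV_jF_j^{-1}.\tag{6}$$
*For $1\le j\le p$, put $\Delta_j=\Phi_{j-1}-\Phi_j$ and $X_j=S_jF_{j-1}^{-1}$. Then*
$$E_j=L_j^T\Phi_j,\qquad \Delta_j=(L_j-\Phi_jE_j^T)X_j,\qquad \Delta_j^T\Delta_j\preceq X_j^TM_jX_j.\tag{7}$$

*Proof.* We have $F_j^TF_j=\Theta_j+V_j^TNV_j\succeq\Theta_j\succeq gI$. Consequently $\Phi_j^T\Phi_j=I-F_j^{-T}\Theta_jF_j^{-1}\preceq I$. For all $i$ and $j$,
$$(N^{1/2}-\Phi_iG^T)V_j=(\Phi_j-\Phi_i)F_j .$$
In particular, $N^{1/2}-\Phi_iG^T$ annihilates $V_i$. Applying $N^{1/2}-\Phi_pG^T$ to $V_j=V_pV_p^TV_j+ZZ^TV_j$ gives (6). Applying $N^{1/2}-\Phi_jG^T$ to $V_{j-1}=V_jC_j+Z_jS_j$ gives the formula for $\Delta_j$.

The condition $Z_j^THV_j=0$ reads $E_jF_j=L_j^TN^{1/2}V_j$, so $E_j=L_j^T\Phi_j$. It follows that
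$$\Delta_j=(I-\Phi_j\Phi_j^T)L_jX_j,\qquad M_j=L_j^TL_j-E_jE_j^T=L_j^T(I-\Phi_j\Phi_j^T)L_j.$$
The last assertion now follows from $(I-\Phi_j\Phi_j^T)^2\preceq I-\Phi_j\Phi_j^T$. □

Let $\delta_j=\mathcal E(V_{j-1})-\mathcal E(V_j)$ be the gain at step $j$, and let $\delta=\sum_j\delta_j$. The gain bounds the size of the step.

**Lemma 2.** *For $1\le j\le p$, we have $\delta_j\ge g\|S_j\|_F^2+\|M_j^{1/2}S_j\|_F^2$. Moreover,*
$$\|X_j\|_F^2\le\frac{\delta_j}{g^2},\qquad b\,\|\Delta_j\|_F^2\le\frac{\omega^2}{1+\omega}\,\delta_j .$$

*Proof.* By (4),
$$\delta_j=\operatorname{trace}\big(\Theta_j(I-C_jC_j^T)\big)+\|M_j^{1/2}S_j\|_F^2 .$$
The matrix $I-C_jC_j^T$ is positive semidefinite and has trace $\|S_j\|_F^2$. This proves the first inequality. The second follows from $\|F_{j-1}^{-1}\|_2^2\le1/g$.

Since $M_j\preceq bI$, the first inequality also gives $\delta_j\ge(1+1/\omega)\|M_j^{1/2}S_j\|_F^2$. By (7), $\|\Delta_j\|_F^2\le\|M_j^{1/2}S_j\|_F^2/g$. Together these prove the third. □

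For a family $(Y_j)_{j=1}^p$ of $n\times k$ matrices, define the seminorm
$$\|(Y_j)\|_L=\Big(\sum_{j=1}^p\|L_j^TY_j\|_F^2\Big)^{1/2}.$$
Since $\|L\|_2\le\sqrt b$,
$$\|(Y_j)\|_L\le\sqrt b\,\|Y\|_F\quad\text{if every }Y_j\text{ equals }Y\text{ or }0.\tag{8}$$
The error left after a pass is controlled by the variation of $\Phi_j$ in this seminorm.

**Lemma 3.** *We have $\|E\|_F^2\le\mathcal E(V_p)\le\|(\Phi_j-\Phi_p)\|_L^2$.*

*Proof.* Equation (2) reads $\mathcal E(V_p)=\|E\|_F^2+\operatorname{trace}(V_p^TNV_p)$, which gives the first inequality. Since $G^TN=0$,
$$\sum_j\operatorname{trace}(E_j^TL_j^T\Phi_p)=\operatorname{trace}\big((G^T-F_pV_p^T)NV_pF_p^{-1}\big)=-\operatorname{trace}(V_p^TNV_p).$$
With $E_j=L_j^T\Phi_j$, this yields the identity
$$\mathcal E(V_p)=\sum_j\operatorname{trace}\big(E_j^TL_j^T(\Phi_j-\Phi_p)\big).$$
The right side is at most $\|E\|_F\,\|(\Phi_j-\Phi_p)\|_L$, and $\|E\|_F\le\mathcal E(V_p)^{1/2}$. □

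## 4. Non-Asymptotic Convergence of the Multipass IncSVD

By Lemma 3, it remains to bound the variation of $\Phi_j$ by the gain $\delta$. Section 4.1 does this, and Section 4.2 derives the convergence theorems.

### 4.1. Accumulation of the Updates

Divide the steps $1,\dots,p$ into $P=\lceil p/q\rceil$ groups of $q$ consecutive steps, the last group possibly being shorter. Let $j^+$ denote the last step in the group containing $j$. We treat the variation within groups and between groups separately.

**Lemma 4.** *We have*
$$\|(\Phi_j-\Phi_{j^+})\|_L^2\le(q-1)\,b\sum_{i=1}^p\|\Delta_i\|_F^2\le(q-1)\frac{\omega^2}{1+\omega}\,\delta .$$

*Proof.* For $j$ in a group $J$, we have $\Phi_j-\Phi_{j^+}=\sum_{i\in J,\,i>j}\Delta_i$. The family restricted to $J$ is thus a sum of at most $q-1$ families of the type in (8). By the triangle and Cauchy–Schwarz inequalities, its squared seminorm is at most $(q-1)b\sum_{i\in J}\|\Delta_i\|_F^2$. Sum over the groups and apply Lemma 2. □

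Between groups we use (6). The difficulty is that $E$ can have a large norm far from the solution. However, the number of large singular values of $E$ is controlled by the error itself, and in those directions the bound $\|\Phi_j\|_2\le1$ is enough. The other directions are handled by the classical dyadic decomposition of a triangular matrix [15, 8].

**Lemma 5.** *We have*
$$\|(\Phi_{j^+}-\Phi_p)\|_L\le5\,\omega\lceil\log_2P\rceil\sqrt\delta+\tfrac12\,\mathcal E(V_p)^{1/2}.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the right singular vectors of $E$ whose singular values exceed $4\sqrt b$. Its rank $d$ is at most $\|E\|_F^2/(16b)$, and $\|E(I-\Pi)\|_2\le4\sqrt b$. Let $\Omega$ be the orthogonal projector onto the range of $\Phi_p\Pi$, which has dimension at most $d$. Since $\|\Phi_{j^+}-\Phi_p\|_2\le2$,
$$\|(\Omega(\Phi_{j^+}-\Phi_p))\|_L^2\le4\|L^T\Omega\|_F^2\le4bd\le\tfrac14\mathcal E(V_p).\tag{9}$$

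For the complementary part, note that $(I-\Omega)\Phi_p\Pi=0$. The matrix
$$T\doteq L^T(I-\Omega)(L-\Phi_pE^T)=L^T(I-\Omega)\big(L-\Phi_p(I-\Pi)E^T\big)$$
therefore satisfies $\|T\|_2\le5b$. Partition it into blocks $T_{ji}$ conformally with $Z$. By (5) and (6),
$$L_j^T(I-\Omega)(\Phi_{j^+}-\Phi_p)=\sum_{i>j^+}T_{ji}\,Z_i^TV_{j^+}F_{j^+}^{-1}.\tag{10}$$

For each level $\ell=1,\dots,\lceil\log_2P\rceil$, divide the groups into consecutive segments of $2^\ell$ groups, padding with empty groups at the end. Each segment has a left half and a right half. For every pair $(j,i)$ in (10), exactly one segment has $j$ in its left half and $i$ in its right half.

Fix a segment whose halves contain nonempty sets of steps $J'$ and $J''$, and let $r=\max J'$. For $j\in J'$ and $i\in J''$, equation (5) gives
$$Z_i^TV_{j^+}F_{j^+}^{-1}=(Z_i^TV_r)\,\big(C_r\cdots C_{j^++1}F_{j^+}^{-1}\big).$$
The second factor does not depend on $i$ and has 2-norm at most $g^{-1/2}$. The first does not depend on $j$, and $\|Z_i^TV_r\|_F^2\le\|S_i\|_F^2\le\delta_i/g$. Hence
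$$\sum_{j\in J'}\Big\|\sum_{i\in J''}T_{ji}Z_i^TV_{j^+}F_{j^+}^{-1}\Big\|_F^2\le\frac1g\sum_{j\in J'}\Big\|\sum_{i\in J''}T_{ji}Z_i^TV_r\Big\|_F^2\le25\,\omega^2\sum_{i\in J''}\delta_i .$$
The segments of one level are disjoint, so each level contributes at most $5\omega\sqrt\delta$ to the seminorm. Add the levels and use (9). □

Near the solution, a better constant follows from a finer bound on triangular truncation. The next lemma is a block form of the known estimate of Mathias [16]. We include a proof for completeness.

**Lemma 6.** *Let $0\preceq T\preceq bI$ be partitioned into $P\times P$ blocks, with square diagonal blocks. Its strictly upper block triangular part $U$ satisfies $\|U\|_2\le b\big(1+\frac{\log P}{2\pi}\big)$.*

*Proof.* The matrix $U+U^T$ is the difference of two matrices between $0$ and $bI$, so its norm is at most $b$.

Let $\theta_s=(2s-1)\pi/P$. For an integer $d\ge1$,
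$$\cot(\theta/2)\sin d\theta=1+2\sum_{a=1}^{d-1}\cos a\theta+\cos d\theta .$$
Since $\sum_{s=1}^P\cos a\theta_s=0$ for $0<a<P$, we obtain
$$\operatorname{sign}(d)=\frac1P\sum_{s=1}^P\cot(\theta_s/2)\sin d\theta_s\qquad(|d|<P).$$
The matrix with blocks $\sin((i-j)\theta)T_{ji}$ is the imaginary part of a matrix unitarily similar to $T-\frac b2I$. Its norm is therefore at most $b/2$. Since $U-U^T$ has blocks $\operatorname{sign}(i-j)T_{ji}$,
$$\|U-U^T\|_2\le\frac b{2P}\sum_{s=1}^P|\cot(\theta_s/2)|\le\frac{2b}\pi\sum_{s\le P/2}\frac1{2s-1}\le\frac b\pi(2+\log P).$$
Average the two bounds and use $\frac12+\frac1\pi<1$. □

**Lemma 7.** *We have*
$$\|(\Phi_{j^+}-\Phi_p)\|_L\le\Big[\omega\Big(1+\frac{\log P}{2\pi}\Big)+\sqrt{\omega\,\mathcal E(V_p)/g}\,\Big]\sqrt\delta .$$

*Proof.* By (7),
$$L_j^T(\Phi_{j^+}-\Phi_p)=\sum_{i>j^+}L_j^TL_iX_i-\sum_{i>j^+}L_j^T\Phi_iE_i^TX_i .$$
Stacked over $j$, the first sum is $UX$. Here $U$ is the strictly upper part of $L^TL$ for the partition into groups, and $X$ is the stack of the $X_i$. Lemma 6 and $\|X\|_F\le\sqrt\delta/g$ give the first term of the bound.

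By (8), the second sum contributes at most
$$\sqrt b\sum_i\|E_i\|_F\|X_i\|_F\le\sqrt b\,\|E\|_F\sqrt\delta/g,$$
and $\|E\|_F^2\le\mathcal E(V_p)$. □

### 4.2. Convergence Theorems

The preceding lemmas give the main result.

**Theorem 1.** *Consider a pass of Algorithm 1 with $p$ updates and arbitrary blocks $D_j$. Suppose that $g=g(V_0)>0$. Let $\omega>0$ satisfy $\omega\ge(\sigma_{k+1}^2-\sigma_n^2)/g$, and let $\nu=p/(1+\omega)$. Then*
$$\mathcal E(V_p)\le\frac{c^2}{1+c^2}\,\mathcal E(V_0),\qquad c=\min\{c_1,c_2,c_3\},$$
*where*
$$c_1=\omega\sqrt{\frac{p-1}{1+\omega}},\qquad c_2=32\,\omega\log(1+\sqrt\nu),\qquad c_3=\omega\Big(2+\frac{\log(1+\nu)}{2\pi}\Big)+\sqrt{\frac{\omega\,\mathcal E(V_0)}g}.$$

*Proof.* Since $\delta=\mathcal E(V_0)-\mathcal E(V_p)$, it suffices to prove $\mathcal E(V_p)\le c_i^2\delta$ for $i=1,2,3$. For $c_1$, apply Lemmas 3 and 4 with $q=p$.

Now take $q=\lceil1+\omega\rceil$. Then $q-1\le1+\omega$ and $P\le1+\nu$. Lemmas 3 and 4 give
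$$\mathcal E(V_p)^{1/2}\le\omega\sqrt\delta+\|(\Phi_{j^+}-\Phi_p)\|_L .$$
Inserting Lemma 7 and using $\mathcal E(V_p)\le\mathcal E(V_0)$ proves the bound with $c_3$. Inserting Lemma 5 instead gives
$$\mathcal E(V_p)^{1/2}\le\omega\big(2+10\lceil\log_2P\rceil\big)\sqrt\delta\le\omega\big(12+10\log_2(1+\nu)\big)\sqrt\delta .$$

If $\sqrt\nu\ge150$, then $\log(1+\sqrt\nu)\ge5$, and the last coefficient is at most
$$\omega\Big(\frac{12}5+\frac{20}{\log2}\Big)\log(1+\sqrt\nu)\le c_2 .$$
If $\sqrt\nu\le150$, then $c_1\le\omega\sqrt\nu\le30\,\omega\log(1+\sqrt\nu)\le c_2$, because $x/\log(1+x)$ is increasing. □

Since the margin never decreases, a value of $\omega$ that is admissible for one pass is admissible for all later passes. Every run with a positive margin therefore converges linearly to the dominant subspace.

**Remark 1.** Along such a run, $\mathcal E\to0$ and $g\to g_*$. The ultimate rate of $\sqrt{\mathcal E}$ is thus less than one, and it is at most
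$$\omega_*\min\Big\{\sqrt{f-2},\ 2+\frac{\log f}{2\pi}\Big\}.$$
The *a priori* form of the rate in [1], obtained from $\gamma\le1$ and $\sigma_-\le\sigma_{k+1}$, is $f\sigma_{k+1}^2/g_*\ge f\omega_*$. For particular data, the *a posteriori* constant $c_0$ can of course be smaller than its *a priori* bound.

When $\sigma_{k+1}=\sigma_n$, we may let $\omega\to0$ in Theorem 1. For starts with a positive margin, this recovers the one-pass convergence observed in [1].

If the initial margin is tiny, then $\omega$ is large, and keeping the same $\omega$ for the whole run is wasteful. The following result accounts for the growth of the margin.

**Theorem 2.** *Consider a run with $p\ge2$ updates per pass, $g(V^{(0)})>0$ and $\omega_*>0$. Define*
$$\psi_0=\sum_{i=1}^k\log\frac{\sigma_i^2-\sigma_{k+1}^2}{\sigma_i(AV^{(0)})^2-\sigma_{k+1}^2}.$$
*The first index $t_0$ with $g(V^{(t_0)})\ge g_*/2$ satisfies $t_0\le1+5(p-1)\,\omega_*\psi_0$. For all $t\ge t_0$,*
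$$\mathcal E(V^{(t)})\le\mathcal E(V^{(0)})\exp\Big(-\frac{t-t_0}{1+4096\,\tau(p,\omega_*)^2}\Big).$$

*Proof.* Consider one pass, with $b=b_*$. By (4) and $|\det C_j|\le1$,
$$\frac{\det\Theta_j}{\det\Theta_{j-1}}\ge\det\big(I+M_j^{1/2}S_j\Theta_{j-1}^{-1}S_j^TM_j^{1/2}\big)\ge\det(I+X_j^TM_jX_j)\ge\det(I+\Delta_j^T\Delta_j).$$
The second inequality uses $\Theta_{j-1}\preceq F_{j-1}^TF_{j-1}$, and the third uses (7). We have $\|\Delta_j\|_2\le2$, and $\log(1+x)\ge\frac25x$ on $[0,4]$. Lemma 3 and the first inequality of Lemma 4, with $q=p$, therefore give
$$\mathcal E(V_p)\le\tfrac52(p-1)\,b_*\log\frac{\det\Theta_p}{\det\Theta_0}.$$

By interlacing, these logarithms sum to at most $\psi_0$ over the whole run. For $1\le t<t_0$ we have $\mathcal E(V^{(t)})\ge g_*-g(V^{(t)})>g_*/2$. Hence $(t_0-1)g_*/2\le\frac52(p-1)b_*\psi_0$, which is the first claim.

For $t\ge t_0$, Theorem 1 applies with $\omega=2\omega_*$. The second claim follows from $c_2=32\,\tau(p,2\omega_*)\le64\,\tau(p,\omega_*)$. □

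## 5. Worst-Case Performance

We now show that the lengths of both phases in Theorem 2 have the right order in the worst case. The examples use the Householder completion, so they do not rely on an adversarial choice of search directions.

We need one property of that completion. Suppose that the last $n-k$ rows of $V_0$ are $O(\epsilon)$. By induction, each of the $k$ unnormalized Householder vectors has norm at least $\sqrt2$, and its last $n-k$ entries are $O(\epsilon)$. The last $n-k$ columns of $D$ then differ from those of the identity by $O(\epsilon)$.

### 5.1. The Ultimate Rate

Let $K$ be positive definite and partitioned into $p\times p$ blocks. Let $I_1,\dots,I_p$ be the corresponding block columns of the identity. The block Gauss–Seidel iteration matrix of $K$ is
$$R=R_p\cdots R_1,\qquad R_j=I-I_j(I_j^TKI_j)^{-1}I_j^TK .$$

**Lemma 8.** *Let $K$ be real and symmetric with $I\preceq K\preceq(1+\omega)I$, and suppose that $R$ has spectral radius $r>0$. For any $k\ge1$, let*
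$$A^TA=(1+\omega)I-\operatorname{diag}(0_{k\times k},K).$$
*Then $\omega_*\le\omega$. With the Householder completion and the block widths of $K$, there is a nonempty open set of starting subspaces, all with positive margin, for which $\liminf_t\mathcal E(V^{(t)})^{1/(2t)}\ge r$.*

*Proof.* We have $\omega_*=\lambda_{\max}(K)/\lambda_{\min}(K)-1\le\omega$. A subspace with small error has a positive margin and a basis $\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]$. Its error is $\operatorname{trace}\big((I+Y^TY)^{-1}Y^TKY\big)$, which is comparable to $\|Y\|_F^2$.

Let $Y_j$ correspond to $V_j$, and let $Y_0\to0$. Since the error does not increase, every $Y_j\to0$. Write $\overline D_j$ and $\underline D_j$ for the first $k$ and the last $n-k$ rows of $D_j$, and similarly for $Z_j$. Then $\overline D_j\to0$ and $\underline D_j\to I_j$, and the basis $Z_j$ can be chosen so that $\underline Z_j\to I_j$.

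The inclusion $\operatorname{span}V_j\subset\operatorname{span}[\,V_{j-1}\ \ D_j\,]$ and the Rayleigh–Ritz condition give, for some matrix $\Xi_j$,
$$Y_j=Y_{j-1}+(\underline D_j-Y_{j-1}\overline D_j)\,\Xi_j,\qquad \underline Z_j^TKY_j=0 .$$
Solving for $\Xi_j$ shows that $Y_j=(R_j+o(1))Y_{j-1}$. Hence
$$Y_p=RY_0+o(\|Y_0\|_F),\tag{11}$$
uniformly in the choice of the orthonormal basis $V_0$.

Decompose $Y=Y'+Y''$ along the invariant subspaces of $Y\mapsto RY$ belonging to the eigenvalues of modulus $r$ and to the remaining eigenvalues. There are numbers $0<r''<r'<r$ and norms on these subspaces such that $|RY'|\ge r'|Y'|$ and $|RY''|\le r''|Y''|$. By (11), a pass preserves the open cone $|Y''|<|Y'|$ when the error is small enough.

A run started in this cone with small error stays in it, and it converges by Theorem 1. Along the run, $Y'^{(t+1)}=RY'^{(t)}+o(|Y'^{(t)}|)$ and $Y'^{(t)}\ne0$. For every $\tilde r<r$, the first subspace has a norm with $|RY'|\ge\tilde r|Y'|$. Therefore $\liminf_t\|Y^{(t)}\|_F^{1/t}\ge r$. □

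Slowly converging Gauss–Seidel examples are given in [8, 9]. We need an estimate of the spectral radius that is uniform in $p$ and $\omega$, and we obtain it from a circulant with two distinct eigenvalues.

**Lemma 9.** *Let $\omega>0$, and let $p,q$ be integers with $1\le q\le p/4$. Put*
$$h=\frac1{2p}\sum_{s=1}^q\frac{s^2}{s^2+1}\cot\frac{\pi s}p,\qquad \chi=\frac{\omega^2h^2}{1+\omega q/p}.$$
*If $\chi\ge1$, there is a real symmetric $K$ with $p\times p$ blocks of order two such that $I\preceq K\preceq(1+\omega)I$ and $R$ has an eigenvalue $\mu$ with $|\mu|^2=\chi/(1+\chi)$.*

*Proof.* It suffices to construct a complex Hermitian $K$ with scalar blocks. Replacing each entry by its real $2\times2$ representation preserves the eigenvalues of $K$ and keeps $\mu$ as an eigenvalue of $R$.

Let $\zeta_s=e^{2\pi\mathrm is/p}$ and $K_{ji}=\frac1p\sum_{s=1}^p\kappa_s\zeta_s^{\,j-i}$. We take $\kappa_s=1+\omega'$ for $s\le q$ and $\kappa_s=1$ otherwise, with $\omega'>0$ to be chosen. The $\kappa_s$ are the eigenvalues of $K$.

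For $0<|z|<1$, put $\mu=z^p$ and $x_i=z^i$. Extending $K_{ji}$ periodically in $i$, we find
$$\mu\sum_{i\le j}K_{ji}x_i+\sum_{i>j}K_{ji}x_i=\sum_{i=j+1}^{j+p}K_{ji}z^i=\frac{z^j(1-\mu)}p\sum_{s=1}^p\frac{\kappa_sz}{\zeta_s-z}.$$
The left side vanishes for all $j$ exactly when $Rx=\mu x$. A geometric series gives $\frac1p\sum_{s=1}^pz/(\zeta_s-z)=\mu/(1-\mu)$. Thus $\mu$ is an eigenvalue of $R$ if
$$\frac\mu{1-\mu}=\omega'\,\Gamma(z),\qquad \Gamma(z)\doteq-\frac1p\sum_{s=1}^q\frac z{\zeta_s-z}.\tag{12}$$

Choose $y$ so that $e^{-2py}=\chi/(1+\chi)$. Since $\chi\ge1$, we have $0<y\le1/p$. Let $z=e^{-y+\mathrm i\varphi}$ with $0\le\varphi\le\pi/p$, and put $\theta_s=2\pi s/p-\varphi\in[\pi s/p,\,2\pi s/p]$. Then
$$-\frac z{\zeta_s-z}=\frac12+\frac{-\sinh y+\mathrm i\sin\theta_s}{4\sinh^2(y/2)+4\sin^2(\theta_s/2)}.$$
For $s\le q$ we have $\sinh(y/2)\le1/p$ and $\sin(\theta_s/2)\ge s/p$. It follows that
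$$\operatorname{Im}\Gamma(z)\ge h>0,\qquad \operatorname{Re}\Gamma(z)\le\frac q{2p}.$$

As $\varphi$ goes from $0$ to $\pi/p$, the argument of $\mu/(1-\mu)$ goes continuously from $0$ to $\pi$, while that of $\Gamma(z)$ stays in $(0,\pi)$. The two arguments agree for some $\varphi$, and there (12) holds with some $\omega'>0$. For this solution,
$$\chi=\frac{|\mu|^2}{1-|\mu|^2}=\frac{\omega'^2|\Gamma(z)|^2}{1+2\omega'\operatorname{Re}\Gamma(z)}\ge\frac{\omega'^2h^2}{1+\omega'q/p}.$$
The last expression increases with $\omega'$ and equals $\chi$ at $\omega'=\omega$. Hence $\omega'\le\omega$. □

Let $\rho(p,\omega)$ be the supremum of $\limsup_t\mathcal E(V^{(t)})^{1/(2t)}$ over all matrices and ranks with $\omega_*\le\omega$, and over all runs with $p$ updates per pass and $g(V^{(0)})>0$.

**Theorem 3.** *Let $p\ge2$ and $\omega>0$, and let $\nu$ and $\tau=\tau(p,\omega)$ be as in (1). Then*
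$$\max\Big\{1,\frac{\tau^2}{1280}\Big\}\le\frac1{1-\rho(p,\omega)^2}\le1+1024\,\tau^2 .\tag{13}$$
*If $\nu\to\infty$ and $\omega\log\nu\to\infty$, then*
$$\frac1{1-\rho(p,\omega)^2}\sim\frac{\omega^2\log^2\nu}{4\pi^2}.\tag{14}$$
*The lower bounds remain valid if the rank $k$ is prescribed, the blocks have width two, and the Householder completion is used.*

*Proof.* Along any admissible run, $\mathcal E\to0$, and Theorem 1 eventually applies with any fixed $\tilde\omega>\omega$. Let $\tilde\omega\downarrow\omega$. The constant $c_2$ gives the upper bound in (13), and $c_3$ gives the upper bound in (14).

For the lower bounds, first let $p\ge4$. Lemmas 8 and 9 give $(1-\rho^2)^{-1}\ge\chi$ when $\chi\ge1$, and this inequality is trivial when $\chi<1$. On $(0,\pi/4]$ we have $\cot x\ge\pi/(4x)$ and $\cot x\ge1/x-1$. These yield, respectively,
$$h\ge\frac1{16}\sum_{s=1}^q\frac1s,\qquad h\ge\frac1{2\pi}\sum_{s=1}^q\frac1{s+1}-\frac18\ge\frac{\log q}{2\pi}-1 .$$

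If $\nu\ge4$, take $q=\lfloor\nu/4\rfloor$. Then $\omega q/p\le1/4$ and $1+\sqrt\nu\le1+2\sqrt{q+1}\le(q+1)^2$. Thus $h\ge\frac1{32}\log(1+\sqrt\nu)$, and $\chi\ge\tau^2/1280$.

If $\nu<4$, take $q=1$. Then $h\ge1/16$ and $1+\omega/p\le5/\nu$, so $\chi\ge\omega^2\nu/1280\ge\tau^2/1280$.

For (14), take $q=\lfloor\nu/\log\nu\rfloor$, which is admissible for large $\nu$. Then $\omega q/p\to0$ and $h\ge(1-o(1))\frac{\log\nu}{2\pi}$, as required.

It remains to prove (13) for $p=2,3$. Take
$$K=\begin{bmatrix}1+\omega/2&\omega/2\\ \omega/2&1+\omega/2\end{bmatrix},$$
with an uncoupled diagonal entry $1$ appended if $p=3$, and replace each entry by that multiple of the $2\times2$ identity. Then $r=\omega^2/(2+\omega)^2$, so $1-r^2\le8/(2+\omega)$. Since $\tau^2\le\omega^2\nu\le3\omega$, Lemma 8 gives $(1-\rho^2)^{-1}\ge\tau^2/24$. □

**Remark 2.** Any per-pass bound under the hypotheses of Theorem 1 eventually applies to every admissible run with $\omega_*\le\omega/2$. Since $\tau(p,\omega/2)\ge\tau(p,\omega)/2$, no bound depending only on $p\ge2$ and $\omega$ can improve $1+c_2^2$ by more than an absolute factor.

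In the examples above, $\sigma_{k+1}^2=\omega$ and $g_*=1$, so the constant $c_0$ of [1] is at most $\omega$ in the limit. For any fixed $\omega>0$, however small, their rates tend to one as $p\to\infty$. Thus $c_0$ alone does not bound the worst-case rate. On the other hand, Theorem 1 shows that once the margin is positive, linear convergence needs no condition on $c_0$.

### 5.2. The Initial Phase

The bound on $t_0$ in Theorem 2 is linear in $p$. The next example shows that this dependence cannot be made logarithmic.

**Theorem 4.** *Let $p\ge3$ and $\omega\ge8$. For $k=1$, single-column updates and the Householder completion, there is a matrix with $\omega_*=\omega$ and there are starting vectors with positive margin and arbitrarily large $\psi_0$ such that*
$$t_0>\frac{p\,\omega_*\psi_0}{300}.$$

*Proof.* Index the coordinates of $\mathbb R^{p+1}$ by $0,\dots,p$, with unit vectors $\mathbf e_j$. Define $u_0=w_0=0$ and
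$$u_j=\sqrt{2/p}\,\cos(2\pi j/p),\qquad w_j=\sqrt{\omega/p}\qquad(1\le j\le p).$$
Then $u^Tw=0$, $\|u\|_2^2=1$ and $\|w\|_2^2=\omega$. Let $A^TA=\omega I+uu^T-ww^T$. This gives $H=uu^T-ww^T$, $g_*=1$ and $\omega_*=\omega$.

A unit vector $v$ with $g(v)=v^THv>0$ determines a number $\alpha(v)$ through
$$(u^Tv,\ w^Tv)=\pm\sqrt{g(v)}\,\big(\cosh\alpha(v),\ \sinh\alpha(v)\big).$$
For $0\le j\le p$, put $\alpha_j=\operatorname{artanh}\big(\sqrt{2/\omega}\cos(2\pi j/p)\big)$. Then $\alpha_p=\alpha_0$. The derivative of $\operatorname{artanh}$ is at most $4/3$ on $[-\frac12,\frac12]$, so
$$\sum_{j=1}^p(\alpha_j-\alpha_{j-1})^2\le\frac{128\pi^2}{9p\omega}<\frac{141}{p\omega}.\tag{15}$$

Consider one pass with $g(V_0)>0$, and let $V_0\to\pm\mathbf e_0$. Inductively, the $2\times2$ compression of $H$ at step $j$ tends to $\operatorname{diag}(0,u_j^2-w_j^2)$, whose second entry is negative. Hence
$$V_j\to\pm\mathbf e_0,\qquad Z_j\to\pm\mathbf e_j,\qquad C_j^2\to1,\qquad M_j\to w_j^2-u_j^2>0 .$$
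The condition $Z_j^THV_j=0$ gives $\tanh\alpha(V_j)=u^TZ_j/w^TZ_j$, so $\alpha(V_j)\to\alpha_j$ for $j\ge1$. Squaring the identity $V_j^THV_{j-1}=C_j\,g(V_j)$ gives
$$\frac{g(V_j)}{g(V_{j-1})}=\frac{\cosh^2\big(\alpha(V_j)-\alpha(V_{j-1})\big)}{C_j^2}.$$
Also, Lemma 2 gives $M_jS_j^2\le\delta_j\le g(V_p)$.

Now use (15) and $\cosh^2x\le e^{x^2}$. There are $\eta>0$, a neighborhood $\mathcal N$ of $\pm\mathbf e_0$ and a constant $\Lambda$, depending only on $p$ and $\omega$, with the following property. If $V_0\in\mathcal N$, $g(V_0)>0$ and $|\alpha(V_0)-\alpha_0|\le\eta$, then
$$g(V_p)\le e^{150/(p\omega)}g(V_0),\qquad |\alpha(V_p)-\alpha_0|\le\eta,\qquad \angle(V_p,V_0)\le\Lambda\sqrt{g(V_p)},\tag{16}$$
where $\angle$ is the angle between the two lines.

Let $V^{(0)}$ be the normalization of $\mathbf e_0+\epsilon\,(u\cosh\alpha_0+\omega^{-1}w\sinh\alpha_0)$. Then $\alpha(V^{(0)})=\alpha_0$. Its margin $g_0$ is positive and tends to zero with $\epsilon$, and $\psi_0=\log(1/g_0)$.

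Put $t_1=\lfloor p\omega\psi_0/300\rfloor$. As long as (16) applies, the margin in the first $t_1$ passes is at most $e^{\psi_0/2}g_0=\sqrt{g_0}$. The total angle traveled is then at most $\Lambda t_1g_0^{1/4}$, which tends to zero with $\epsilon$. For small $\epsilon$, induction therefore shows that the iterates stay in $\mathcal N$ and that (16) applies to all $t_1$ passes. Thus $g(V^{(t_1)})\le\sqrt{g_0}<1/2$, and $t_0\ge t_1+1$. □

## 6. Concluding Remarks

Once its $k$-th computed singular value exceeds $\sigma_{k+1}$, the Multipass IncSVD contracts the error at every pass. The factor is bounded in terms of one spectral ratio and the number of blocks, and the resulting number of passes per digit is optimal in the worst case up to absolute constants. The number of blocks enters the two phases differently. For a fixed spectral ratio, it can lengthen the escape from the threshold $\sigma_{k+1}$ linearly, but it slows the later convergence by at most a squared logarithm.

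We have not optimized the numerical constants, apart from the leading constant in (14). The analysis does not cover rounding errors or the case $\sigma_k=\sigma_{k+1}$. It also does not say when a run with a nonpositive initial margin acquires a positive one. The example in Section 2.2 shows that this can fail, so a result of that kind will need an assumption on the starting subspace or on the search directions.
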